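\documentclass{article}
\usepackage[margin=1.125in]{geometry}
\usepackage{amsmath,amssymb,amsthm}
\usepackage[round]{natbib}
\usepackage{hyperref}

\numberwithin{equation}{section}
\newtheorem{theorem}{Theorem}[section]
\newtheorem{lemma}[theorem]{Lemma}

\newcommand{\R}{\mathbb{R}}
\newcommand{\E}{\mathbb{E}}
\newcommand{\cA}{\mathcal{A}}
\newcommand{\cH}{\mathcal{H}}
\newcommand{\cM}{\mathcal{M}}
\newcommand{\hcR}{\widehat{\mathcal{R}}}
\newcommand{\eps}{\epsilon}
\newcommand{\rms}[1]{\|#1\|_{\mathrm{rms}}}
\DeclareMathOperator*{\argmax}{arg\,max}

\title{Spectrally-normalized margin bounds via random rounding}
\author{Claude}
\date{Autonomous unpublished manuscript}

\begin{document}
\maketitle

\begin{abstract}
  This paper gives a short proof of the spectrally-normalized margin bound of
  Bartlett, Foster, and Telgarsky, in its full generality. Every weight is
  rounded at random, independently of the other weights and of the data, and one
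  union bound is taken over the rounded networks. The only result quoted is
  Hoeffding's inequality. The proof also replaces the $\ell_{2/3}$ sum over
  layers in the original bound with an ordinary sum, which saves up to the
  square root of the depth.
\end{abstract}

\section{Overview}
\label{sec:intro}

The test error of an enormous neural network can be bounded from its training
margins and just two norms per layer \citep{bft}. This fact takes a few lines to
state. Its proof sparsifies convex hulls, builds a cover of each layer on top of
every cover element of the layer before, passes through an entropy integral and
Rademacher complexity, and finally combines the results over a grid of all
possible norms. How much of that is needed?

Consider instead the oldest explanation of generalization: predictors with short
descriptions can't overfit. Real weights have no short description, so the
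natural move is to round them at random, hoping that most become zero. If all
weights share one grid, the number of survivors is governed by the entry-wise
$\ell_1$ norm, which is too large. The remedy is to give the \emph{small}
weights the \emph{coarse} grids. When the spacing is inversely proportional to
the weight, all weights in a row obey the same variance bound, and a small weight
survives with probability proportional to its square. Euclidean norms of rows
thus appear on their own, and the rounding never has to look at the data.

\subsection{Contributions}

\begin{itemize}
  \item
    The main contribution is an elementary proof of the theorem of \citet{bft},
    restated as Theorem~\ref{thm:bft}. Three features make it simpler.
    \textbf{(a)} All weights are rounded at once, so no covers need to be built
    or composed.
    \textbf{(b)} Rounding errors add in mean square, so there is no error budget
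    to optimize across layers.
    \textbf{(c)} All rounded networks, whatever their norms, lie in one fixed
    countable family, so a single union bound replaces both the Rademacher
    analysis and the grid of norms.
  \item
    As a by-product, the proof gives an explicit bound with a better dependence
    on depth (Theorem~\ref{thm:main}).
\end{itemize}

The setting is as follows. Fix nonlinearities $(\sigma_1,\ldots,\sigma_L)$,
where $\sigma_i(0)=0$ and $\sigma_i$ is $\rho_i$-Lipschitz in the Euclidean norm
for some $\rho_i>0$; they need not be coordinate-wise or homogeneous. Weight
matrices $\cA=(A_1,\ldots,A_L)$, of fixed shapes with all dimensions at most
$W\geq2$, define a network $F_\cA:\R^d\to\R^k$ by
\[
  F_\cA(x):=\sigma_L(A_L\sigma_{L-1}(A_{L-1}\cdots\sigma_1(A_1x)\cdots)).
\]
Also fix reference matrices $(M_1,\ldots,M_L)$ of the same shapes. Write
$\|\cdot\|_2$ for the entry-wise Euclidean norm, $\|\cdot\|_\sigma$ for the
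spectral norm, and $\|D^\top\|_{2,1}$ for the sum of the Euclidean norms of the
rows of $D$. The \emph{spectral complexity} is
\[
  R_\cA:=\Bigl(\prod_{i=1}^L\rho_i\|A_i\|_\sigma\Bigr)
  \biggl(\sum_{i=1}^L
  \frac{\|A_i^\top-M_i^\top\|_{2,1}^{2/3}}{\|A_i\|_\sigma^{2/3}}\biggr)^{3/2}.
\]
The sample $S=(z_1,\ldots,z_n)$, with $z_t=(x_t,y_t)$, and the test point
$(x,y)$ are iid from an arbitrary distribution on $\R^d\times\{1,\ldots,k\}$.
The matrix $X$ has rows $x_1,\ldots,x_n$. With the margin
$\cM(v,y):=v_y-\max_{j\neq y}v_j$, the \emph{ramp loss} of a network at margin
$\gamma>0$ and its empirical mean are
\[
  f_{\cA,\gamma}(x,y):=
  \min\Bigl\{1,\max\Bigl\{0,\,1-\frac{\cM(F_\cA(x),y)}{\gamma}\Bigr\}\Bigr\},
  \qquad
  \hcR_\gamma(F_\cA):=\frac1n\sum_{t=1}^nf_{\cA,\gamma}(z_t).
\]
The latter is at most the fraction of training points with margin at most
$\gamma$.

\begin{theorem}[{\citealp[Theorem 1.1]{bft}}]
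  \label{thm:bft}
  With probability at least $1-\delta$ over $S$, for all $\gamma>0$ and all $\cA$,
  \[
    \Pr\Bigl[\argmax_jF_\cA(x)_j\neq y\Bigr]
    \leq\hcR_\gamma(F_\cA)+\widetilde{\mathcal O}\biggl(
    \frac{\|X\|_2R_\cA}{\gamma n}\ln(W)+\sqrt{\frac{\ln(1/\delta)}{n}}\biggr).
  \]
\end{theorem}

As in the original, $\widetilde{\mathcal O}$ hides logarithms of the sample
size, depth, margin, and norms. To make them explicit, consider any positive
numbers
\begin{equation}
  \label{eq:bounds}
  s_i\geq\|A_i\|_\sigma,\qquad
  b_i\geq\|A_i^\top-M_i^\top\|_{2,1},\qquad
  B\geq\|X\|_2/\sqrt n,
\end{equation}
and set
\[
  \Lambda:=\prod_{i=1}^L\rho_is_i,\qquad
  r:=\sum_{i=1}^L\frac{b_i}{s_i},\qquad
  K:=\frac{B\Lambda r}{\gamma}.
\]
Two logarithmic factors will measure the cost of writing down one step of a
rounded weight, and of writing down the margin:
\[
  \lambda:=\ln\Bigl(L+W+\ln n+\max_i\bigl|\ln(rs_i/K^2)\bigr|\Bigr),
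  \qquad
  \mu:=\ln\bigl(2+|\ln\gamma|\bigr).
\]

\begin{theorem}
  \label{thm:main}
  There is a universal constant $C$ such that, for any $\delta\in(0,1)$, the
  following holds with probability at least $1-\delta$ over $S$. For all
  $\gamma>0$, all $\cA$, and all positive numbers satisfying \eqref{eq:bounds},
  \begin{equation}
    \label{eq:main}
    \Pr\Bigl[\argmax_jF_\cA(x)_j\neq y\Bigr]
    \leq\hcR_\gamma(F_\cA)+C\biggl(
    \frac{K\sqrt\lambda\,\ln(2n)}{\sqrt n}
    +\sqrt{\frac{\mu+\ln(1/\delta)}{n}}\biggr).
  \end{equation}
\end{theorem}

Theorem~\ref{thm:bft} follows by taking equality in
\eqref{eq:bounds}.\footnote{If $X$ or some $A_i-M_i$ vanishes, pass to the limit;
  when this sends $K$ to $0$, it sends $K\sqrt\lambda$ to $0$ as well. If some
  $A_i$ vanishes, then $\hcR_\gamma(F_\cA)=1$ and there is nothing to prove.}
Indeed, $\sum_i\alpha_i\leq(\sum_i\alpha_i^{2/3})^{3/2}$ for $\alpha_i\geq0$, so
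\[
  \frac K{\sqrt n}=\frac{\|X\|_2\Lambda r}{\gamma n}
  \leq\frac{\|X\|_2R_\cA}{\gamma n},
\]
and $\sqrt\lambda$ is at most $\sqrt{\ln W}$ times a factor of the kind hidden
by $\widetilde{\mathcal O}$.

Section~\ref{sec:analysis} lays out the steps of the proof and discusses their
origins, Section~\ref{sec:open} raises some questions, and
Appendix~\ref{app:proofs} contains all the proofs in full.

\section{Analysis via random rounding}
\label{sec:analysis}

The argument has three steps.
\textbf{(I)} Rounding makes a network sparse while barely changing its output.
\textbf{(II)} Consequently, its loss is close to a function with a short
description.
\textbf{(III)} Functions with short descriptions behave alike on two independent
samples.

Throughout, $\lesssim$ hides only a universal constant, and powers of two may
have negative exponents. The one outside result is the inequality of
\citet[Theorem 2]{hoeffding}: if $\xi_1,\ldots,\xi_n$ are independent and $\xi_t$
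lies in an interval of length $c_t$, then for all $u>0$,
\begin{equation}
  \label{eq:hoeffding}
  \Pr\biggl[\sum_t(\xi_t-\E\xi_t)>\Bigl(\frac u2\sum_tc_t^2\Bigr)^{1/2}\biggr]
  \leq e^{-u}.
\end{equation}

\subsection{Rounding matrices and networks}

Call a matrix an \emph{atom of size $2^p$} if one of its entries is $\pm2^p$,
with $p$ an integer, and the rest are zero. Step \textbf{(I)} starts with a
single matrix, where a parameter $\theta$ trades variance against the number of
atoms.

\begin{lemma}
  \label{lem:matrix}
  Let $D$ have at most $W$ columns and $\|D^\top\|_{2,1}\leq b$, and let
  $\theta>0$. There is a random matrix $\widehat D$, which is a sum of a random
  number $N$ of atoms with sizes in $[\theta/2,\theta W]$, such that for every
  vector $v$,
  \[
    \E\widehat D=D,\qquad
    \E\|(\widehat D-D)v\|_2^2\leq\theta b\|v\|_2^2,\qquad
    \E N\leq4b/\theta.
  \]
\end{lemma}

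Now round all layers. A rounded matrix may have a huge spectral norm, but this
does no harm: its noise has mean zero and is independent of the vector it
multiplies, so only the variance matters.

\begin{lemma}
  \label{lem:network}
  Suppose \eqref{eq:bounds} holds and $0<\tau\leq1/r$. Independently for each
  $i$, apply Lemma~\ref{lem:matrix} to $D_i:=A_i-M_i$ with $\theta=\tau s_i$, and
  set $\widehat A_i:=M_i+\widehat D_i$. The expected total number of atoms is at
  most $4r/\tau$, and for every $x\in\R^d$,
  \[
    \E\|F_{\widehat\cA}(x)-F_\cA(x)\|_2^2\leq3\tau r\Lambda^2\|x\|_2^2.
  \]
\end{lemma}

\subsection{Short descriptions}

When $\gamma$ is a power of two, the loss $f_{\widehat\cA,\gamma}$ of a rounded
network is \emph{described} by a finite list of integers: first $\log_2\gamma$,
and then $(\pm i,j,l,p)$ for each atom that adds $\pm2^p$ to entry $(j,l)$ of
$M_i$. Let the empty list describe the constant function $1$, which is the loss
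of the zero network. Let $\cH$ be the set of all functions described by such
lists. It is countable, and depends neither on the data nor on any norm bounds.

Charge $2\ln(|a|+5)$ for each integer $a$ in a list, and let $c(h)$ be the cost
of the cheapest list describing $h$. Since
$\sum_{a\in\mathbb Z}(|a|+5)^{-2}\leq1/2$, summing over lists of each length
gives
\begin{equation}
  \label{eq:kraft}
  \sum_{h\in\cH}e^{-c(h)}\leq1+\frac12+\frac14+\cdots=2.
\end{equation}

Let $S'=(z_1',\ldots,z_n')$ be an independent copy of $S$, with data matrix
$X'$, and define
\[
  \rms{g}^2:=\frac1{2n}\sum_{t=1}^n\bigl(g(z_t)^2+g(z_t')^2\bigr),
  \qquad
  \Delta(g):=\frac1n\sum_{t=1}^n\bigl(g(z_t')-g(z_t)\bigr).
\]
Step \textbf{(II)} amounts to picking one good outcome of the rounding.

\begin{lemma}
  \label{lem:describe}
  Suppose \eqref{eq:bounds} holds, $\|X'\|_2\leq\|X\|_2$, and $\gamma$ is a power
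  of two. For every $\eps\in[1/(2\sqrt n),1]$, some $h\in\cH$ satisfies
  \[
    \rms{h-f_{\cA,\gamma}}\leq\eps
    \qquad\text{and}\qquad
    c(h)\lesssim\mu+\lambda K^2/\eps^2.
  \]
\end{lemma}

\subsection{Comparing two samples}

Step \textbf{(III)} is the union bound.

\begin{lemma}
  \label{lem:union}
  For any $u>0$, with probability at least $1-4e^{-u}$ over $(S,S')$, all
  $h,h'\in\cH$ satisfy
  \[
    \Delta(h-h')\leq\rms{h-h'}\sqrt{\frac{8\,(c(h)+c(h')+u)}{n}}.
  \]
\end{lemma}

Approximations at accuracies $\eps$ and $2\eps$ differ by about $\eps$ and cost
about $\lambda K^2/\eps^2$, so $\eps$ cancels in this bound. Summing over
$\eps=1/2,1/4,\ldots$ down to about $1/\sqrt n$ gives the right side of
\eqref{eq:main}. The condition $\|X'\|_2\leq\|X\|_2$ needs no assumption on the
distribution: if the theorem fails on both samples, let $S$ be the one with the
larger norm. Appendix~\ref{app:main} carries this out.

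\subsection{Related work}

The proof of \citet{bft} covers one layer with Maurey's lemma \citep{pisier},
rescaling by the columns of that layer's input in the manner of \citet{zhang}.
The cover depends on this input, and must therefore be rebuilt for each cover
element of the preceding layers. Errors are added by the triangle inequality, and
optimizing the accuracy of each layer produces the exponent $2/3$. Dudley's
integral and the Rademacher generalization theorem then give a bound for norms
fixed in advance, and a union bound over $2L+2$ parameters makes it uniform.
Later expositions, such as \citet{telgarsky}, keep the layer-by-layer covering
argument. Short proofs are known for other statements. The PAC-Bayes argument of
\citet{nbs} treats ReLU networks on bounded inputs and yields a weaker bound, with
polynomial factors in width and depth. The peeling argument of \citet{grs} gives
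a product of Frobenius norms in place of spectral norms.

The two works closest in technique both study Frobenius norm constraints.
\citet{dg} introduced short, random, unbiased descriptions of networks. Their
data-independent sketch samples an entry with probability proportional to its
square plus a uniform floor, and Lemma~\ref{lem:matrix} is a row-weighted
relative of it with independent entries. They keep their estimates unbiased
through the nonlinearities, which requires smoothness. \citet{shamir} compresses
hidden layers one after another, allows bias after each nonlinearity, and
accumulates errors in mean square while tracking the norm of the estimate.
Lemma~\ref{lem:network} is a simple instance of the same accounting. That work
obtains a width-free sample complexity of order $\eps^{-4}$, without reference
matrices, and does not contain Theorem~\ref{thm:bft}.

The other ingredients also have a history. Sparsification by sampling is Maurey's
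idea, and independent entry-wise sparsification and rounding of matrices appear
in \citet{am}. Margin bounds were derived by sampling in \citet{sfbl}, and by
compressing networks in \citet{agnz}. Generalization from description length is
Occam's razor \citep{behw}. The second sample is due to \citet{vc}, and was used
for data-dependent complexities by \citet{stbwa}. The sum over accuracies is
chaining \citep{dudley}, which \citet{ab} combined with weighted union bounds on
a double sample. What the present work adds is a rounding rule matched to the
$(2,1)$ norm, and the resulting direct route to Theorem~\ref{thm:main}.

\section{Further observations and open problems}
\label{sec:open}

\paragraph{Depth.}
When the ratios $\|A_i^\top-M_i^\top\|_{2,1}/\|A_i\|_\sigma$ are all equal,
$\Lambda r=R_\cA/\sqrt L$. The exponent $2/3$ is thus not intrinsic to the
problem. Is the ordinary sum the right answer?

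\paragraph{Logarithmic factors.}
The two proofs hide somewhat different logarithms. The explicit bound of
\citet[Lemma A.9]{bft} has $\ln(2W)$ where \eqref{eq:main} has $\sqrt\lambda$;
the latter grows more slowly in $W$, but includes $\ln L$ and iterated logarithms
of the other parameters. Their last term contains a sum over layers that
contributes order $\sqrt{L/n}$, which \eqref{eq:main} avoids. Their bound also
adds $1/L$ to each matrix norm, a choice that \eqref{eq:bounds} permits but does
not require.

\paragraph{Chaining.}
\citet{bft} asked for a purely Rademacher proof of their bound. No covering
number is computed here, but the approximations in Lemma~\ref{lem:describe} play
a similar role, so that question is not settled. Can the sum over accuracies be
avoided, and the factor $\ln(2n)$ with it?

\appendix

\section{Proofs}
\label{app:proofs}

\subsection{Proof of matrix rounding (Lemma~\ref{lem:matrix})}

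Leave the zero entries alone. For an entry $a\neq0$ in a row of Euclidean norm
$\beta$, let $\eta$ be the largest power of two with
\[
  \eta\leq\theta\min\{\beta/|a|,\,W\}.
\]
Since $|a|\leq\beta$, this spacing lies in $[\theta/2,\theta W]$. Independently
of all other entries, round $a$ to one of the adjacent multiples of $\eta$ so
that the result $\hat a$ has mean $a$.

If $\phi$ is the fractional part of $|a|/\eta$, then $\hat a$ has variance
$\eta^2\phi(1-\phi)\leq\eta|a|\leq\theta\beta$. By independence, the row
therefore contributes at most $\theta\beta\|v\|_2^2$ to
$\E\|(\widehat D-D)v\|_2^2$.

The entry $\hat a$ takes $|\hat a|/\eta$ atoms of size $\eta$. Rounding never
reverses a sign, so the mean of this number is
\[
  \frac{|a|}\eta\leq\frac2\theta\Bigl(\frac{a^2}\beta+\frac{|a|}W\Bigr),
\]
which sums to at most $4\beta/\theta$ along the row. Both bounds follow, since the
row norms $\beta$ sum to at most $b$. \qed

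\subsection{Proof of network rounding (Lemma~\ref{lem:network})}

The expected number of atoms is at most $\sum_i4b_i/(\tau s_i)=4r/\tau$.

Let $v_i$ and $\hat v_i$ be the outputs of layer $i$ in the original and rounded
networks, with $v_0=\hat v_0=x$. Put
$\Lambda_i:=\|x\|_2\prod_{j\leq i}\rho_js_j$ and $\tau_i:=\tau b_i/s_i$, so that
$\sum_i\tau_i=\tau r\leq1$. For any deterministic vector $w$,
\[
  \widehat A_i\hat v_{i-1}-A_iw
  =A_i(\hat v_{i-1}-w)+(\widehat A_i-A_i)\hat v_{i-1}.
\]
Given $\hat v_{i-1}$, the last term has mean zero and mean squared norm at most
$\tau_is_i^2\|\hat v_{i-1}\|_2^2$, by Lemma~\ref{lem:matrix}. Square, take
expectations, and use that $\sigma_i$ is $\rho_i$-Lipschitz:
\[
  \E\|\hat v_i-\sigma_i(A_iw)\|_2^2
  \leq\rho_i^2s_i^2\Bigl(\E\|\hat v_{i-1}-w\|_2^2
  +\tau_i\,\E\|\hat v_{i-1}\|_2^2\Bigr).
\]
Induction on $i$, first with $w=0$ and then with $w=v_{i-1}$, gives
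\[
  \E\|\hat v_i\|_2^2\leq\Lambda_i^2\prod_{j\leq i}(1+\tau_j)\leq3\Lambda_i^2,
  \qquad
  \E\|\hat v_i-v_i\|_2^2\leq3\Lambda_i^2\sum_{j\leq i}\tau_j.
\]
The case $i=L$ is the claim. \qed

\subsection{Proof of the description bound (Lemma~\ref{lem:describe})}

Write $f:=f_{\cA,\gamma}$ and set $\tau:=r\eps^2/(25K^2)$. The margin is a
difference of two $1$-Lipschitz functions, so the ramp loss is
$(2/\gamma)$-Lipschitz in the network output. Also, $\|x\|_2^2$ averages at most
$B^2$ over the $2n$ points.

If $\tau r>1$, then $\eps>5B\Lambda/\gamma$. Since
$\|F_\cA(x)\|_2\leq\Lambda\|x\|_2$, comparison with the zero network gives
$\rms{1-f}\leq2B\Lambda/\gamma<\eps$, and $h=1$ works at no cost.

Otherwise, round as in Lemma~\ref{lem:network}, let $h:=f_{\widehat\cA,\gamma}$,
and let $N$ be the total number of atoms. Then
\[
  \E\rms{h-f}^2\leq\frac{12\tau r\Lambda^2B^2}{\gamma^2}=\frac{12}{25}\eps^2,
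  \qquad
  \E N\leq\frac{100K^2}{\eps^2}.
\]
As $\frac{12}{25}+\frac12<1$, Markov's inequality provides an outcome with both
$\rms{h-f}\leq\eps$ and $N\leq200K^2/\eps^2$. In its description, $\log_2\gamma$
costs $\lesssim\mu$. Each atom $(\pm i,j,l,p)$ has $i\leq L$, $j,l\leq W$, and
$2^p\in[\tau s_i/2,\tau s_iW]$, whence
$|p|\leq|\log_2(rs_i/K^2)|+\log_2(200nW)$. Each atom thus costs
$\lesssim\lambda$. \qed

\subsection{Proof of the union bound (Lemma~\ref{lem:union})}

Fix $g=h-h'$, and put $u':=c(h)+c(h')+u$ and $a_t:=g(z_t')-g(z_t)$, so that
$\sum_ta_t^2\leq4n\rms{g}^2$. Swap each pair $(z_t,z_t')$ independently with
probability $1/2$. This preserves the law of $(S,S')$ and the value of $\rms{g}$,
and multiplies the $a_t$ by independent uniform signs. Applying
\eqref{eq:hoeffding} to these signs, with $c_t=2|a_t|$, gives
\[
  \Pr\Bigl[\Delta(g)>\rms{g}\sqrt{8u'/n}\Bigr]\leq e^{-u'}.
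\]
By \eqref{eq:kraft}, these probabilities sum to at most $4e^{-u}$ over all pairs
$(h,h')$. \qed

\subsection{Proof of Theorem~\ref{thm:main}}
\label{app:main}

Decreasing $\gamma$ to the nearest power of two does not increase $\hcR_\gamma$,
and changes $K$, $\lambda$, and $\mu$ by at most constant factors. Moreover, the
ramp loss equals $1$ on every misclassified point. It therefore suffices to prove
\eqref{eq:main} for powers of two, with $\E f_{\cA,\gamma}(x,y)$ on the left.

Call $S$ \emph{bad} if this inequality fails for some choice of $\gamma$, $\cA$,
and numbers satisfying \eqref{eq:bounds}, and let $q:=\Pr[S\text{ is bad}]$. For
each bad $S$, fix one such choice, depending on $S$ alone, and write
$f:=f_{\cA,\gamma}$. (By continuity the choice can be taken rational, and using
the first one in a fixed enumeration makes everything measurable.) Consider the
event
\[
  G:=\bigl\{S\text{ is bad and }\|X'\|_2\leq\|X\|_2\bigr\}.
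\]
If $S$ and $S'$ are both bad, then $G$ holds for $(S,S')$ or for $(S',S)$. Hence
$q^2\leq2\Pr[G]$.

Set $u:=\ln(10/\delta^2)$. Suppose that $G$ holds, that the conclusion of
Lemma~\ref{lem:union} holds, and that
\begin{equation}
  \label{eq:ghost}
  \E f(x,y)\leq\frac1n\sum_{t=1}^nf(z_t')+\sqrt{\frac u{2n}}
  =\hcR_\gamma(F_\cA)+\Delta(f)+\sqrt{\frac u{2n}}.
\end{equation}
Let $J:=\lceil\log_2\sqrt n\rceil$ and $h_0:=1$, and for $1\leq m\leq J$ let
$h_m$ be given by Lemma~\ref{lem:describe} with $\eps=2^{-m}$. Then
$\rms{h_m-f}\leq2^{-m}$ for $0\leq m\leq J$, so
$\rms{h_m-h_{m-1}}\leq3\cdot2^{-m}$. Also $\Delta(h_0)=0$, and
$\Delta(f-h_J)\leq2\rms{f-h_J}\leq2/\sqrt n$ by Cauchy--Schwarz. Consequently
\begin{align*}
  \Delta(f)&=\Delta(f-h_J)+\sum_{m=1}^J\Delta(h_m-h_{m-1})\\
  &\lesssim\frac1{\sqrt n}
  +\sum_{m=1}^J2^{-m}\sqrt{\frac{4^m\lambda K^2+\mu+u}{n}}
  \;\lesssim\;\frac{K\sqrt\lambda\,\ln(2n)}{\sqrt n}
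  +\sqrt{\frac{\mu+\ln(1/\delta)}{n}}.
\end{align*}
The implied constants do not involve $C$. For a large enough universal $C$, this
estimate and \eqref{eq:ghost} contradict the choice of $f$.

On $G$, therefore, either the conclusion of Lemma~\ref{lem:union} fails or
\eqref{eq:ghost} fails. The former has probability at most $4e^{-u}$. Given a bad
$S$, the function $f$ is fixed and takes values in $[0,1]$, so the latter has
probability at most $e^{-u}$ by \eqref{eq:hoeffding}. Altogether
$q^2\leq2\Pr[G]\leq10e^{-u}=\delta^2$. \qed

\end{document}
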